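# Two inertial projection methods for quasimonotone variational inequalities: an exact convergence criterion for inertia bounded away from one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Wang proved that an inertial projection method for quasimonotone variational inequalities converges weakly when the inertial parameters $\theta_n$ are nondecreasing and at most $1/4$. They also proved that a viscosity variant converges strongly when its inertial term is forced to vanish. We keep their assumptions on the problem (a dual solution, a weak closedness property, and no zeros on the feasible set), but require Lipschitz continuity only on bounded sets. Among all sequences with $0\le\theta_n\le\bar\theta<1$, we determine those for which convergence is guaranteed. Under our criterion the first method converges weakly, and the second converges strongly with no safeguard on the inertial term. When the criterion fails, each method (the second with suitable viscosity weights) diverges on a problem in $\mathbb R^3$. If moreover $\inf\theta_n>0$, each also diverges on an infinite-dimensional problem with a globally Lipschitz operator.

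**Key Words:** Variational inequality, quasimonotone operator, inertial parameters, chain sequence.

**2020 Mathematics Subject Classification:** 65K15, 47H05, 47J25.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $S$ for its solution set. The dual solution set is
$$S_D=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$

The extragradient method of Korpelevich [5] projects twice onto $C$ in each iteration. The methods of Tseng [15], Censor et al. [3] and Thong et al. [14] need only one such projection. Li and Wang [6] added inertia to the last of these and studied
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda_nAw_n),\\
T_n=\{w\in H:\langle w_n-y_n-\lambda_n(Aw_n-Ay_n),w-y_n\rangle\le0\},\\
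x_{n+1}=P_{T_n}(w_n),
\end{cases}\tag{1.2}$$
with adaptive steps $\lambda_n$. They assume that $A$ is quasimonotone and Lipschitz continuous, satisfies Condition 3 below and has no zero in $C$, and that $S_D\ne\emptyset$. Their Theorem 3.4 gives weak convergence when $0\le\theta_n\le\theta_{n+1}\le1/4$. Their Theorem 3.8 gives strong convergence of a viscosity variant with weights $\alpha_n$, under a safeguard that enforces $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

Wider parameter ranges are known for related iterations. Alvarez and Attouch [1] allow nondecreasing parameters with $\sup\theta_n<1/3$ in the proximal method. Attouch and Cabot [2] give sufficient conditions for nonmonotone parameters, and Mu and Peng [10] apply inertia at alternate steps. For quasi-nonexpansive operators, Maulén et al. [8] and Cortild and Peypouquet [4] prove convergence under a strict inequality, which reduces to $\theta<1/3$ for constant inertia and an unrelaxed projection step. Its tightness for constant parameters is tested numerically on plane rotations in [4]. An anchored method with inertia below $1/3$ for monotone problems appears in [13], and going beyond $1/3$ for a projection method is proposed as future work in [12].

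These papers give sufficient conditions. We give one that is also necessary. Throughout, we assume
$$0\le\theta_n\le\bar\theta<1,\qquad\text{and we put}\qquad b_n=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots.\tag{1.3}$$
We call $\{\theta_n\}$ *admissible* if there is a sequence $\{g_n\}\subset[0,1]$ such that
$$\sum_{n=1}^\infty\varepsilon_n^2<\infty,\qquad\text{where}\quad\varepsilon_n=\Big[b_n-\sqrt{g_n(1-g_{n+1})}\Big]_+\tag{1.4}$$
and $[t]_+=\max\{t,0\}$.

**Our contributions.** Consider the problems satisfying Conditions 1–4 of Section 3, which are weaker than the hypotheses of [6].

- For admissible parameters, method (1.2) converges weakly (Theorem 3.3), and its viscosity variant converges strongly without the safeguard (Theorem 3.5). These results contain both theorems of [6].
- For every inadmissible sequence satisfying (1.3), each method diverges on some problem in $\mathbb R^3$, the second with suitable viscosity weights. If $\inf\theta_n>0$, divergence also occurs in infinite dimension with a globally Lipschitz operator, that is, under exactly the hypotheses of [6] on the problem (Theorem 3.8).
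- The criterion decides the borderline cases. A monotone sequence is admissible if and only if $\sum[\theta_n-1/3]_+^2<\infty$. In particular, $\theta_n$ may exceed $1/3$ at every step.

The weights $1+b_n$ come from [2]. Sequences of the form $g_n(1-g_{n+1})$ are Wall's chain sequences [16], and their relation to positive solutions of three-term inequalities is classical. The new ingredients are a fourth-power energy estimate that survives at the boundary of the parameter range (Lemma 2.5), and the construction of one fixed operator that defeats a given inadmissible sequence.

Section 2 contains the auxiliary results. Section 3 proves sufficiency and necessity. Section 4 evaluates the criterion in examples.

## 2 Preliminaries

**Definition 2.1.** The operator $A$ is

(i) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0\Rightarrow\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$;

(ii) *quasimonotone* if $\langle Ax,y-x\rangle>0\Rightarrow\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.

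The set $S_D$ is closed and convex, and continuity of $A$ gives $S_D\subset S$.

**Lemma 2.2.** *Let $D\subset H$ be closed and convex, $x\in H$ and $z\in D$. Then $z=P_Dx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in D$.*

**Lemma 2.3** ([11])**.** *Let $\emptyset\ne D\subset H$. If $\lim\|x_n-p\|$ exists for every $p\in D$ and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

Enlarging $\bar\theta$ if necessary, we assume $\bar\theta\ge1/2$. With $c_n=1+b_n$ and $\bar b=\bar\theta/(1-\bar\theta)$, we have
$$b_n=\theta_nc_{n+1},\qquad\theta_n\le b_n\le\bar b,\qquad b_n/c_n\le\bar\theta.$$
Unless stated otherwise, $K$ denotes a constant that depends only on $\bar\theta$ and may change from line to line.

Fix $\{g_n\}\subset[0,1]$ and define $\varepsilon_n$ as in (1.4). For a sequence $\{x_n\}_{n\ge0}\subset H$ and a point $p\in H$, set
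$$v_n=x_n-x_{n-1},\qquad k_n=\theta_nv_n-v_{n+1},$$
$$\Gamma_n=\|x_n-p\|^2+2b_n\langle x_n-p,v_n\rangle+g_n\|v_n\|^2.$$

**Lemma 2.4.** *Suppose that $\|x_{n-1}-p\|\le R$ and $\|x_n-p\|\le R$. Then*

*(i) $\big|\Gamma_n-\|x_n-p\|^2\big|\le KR\|v_n\|$;*

*(ii) $\Gamma_n\ge R^2$ if $\|x_n-p\|=R$;*

*(iii) $\Gamma_n\ge\|x_n-p+b_nv_n\|^2-8\bar b\varepsilon_nR^2$.*

*Proof.* Part (i) follows from $\|v_n\|\le2R$. In (ii) we have $\langle x_n-p,v_n\rangle\ge0$. For (iii), write $\Gamma_n=\|x_n-p+b_nv_n\|^2+(g_n-b_n^2)\|v_n\|^2$ and use $g_n\ge(b_n-\varepsilon_n)^2$. ∎

**Lemma 2.5.** *There is $K_1\ge1$, depending only on $\bar\theta$, with the following property. Let $1\le N<M$ and $R>0$, and suppose that $\|x_n-p\|\le R$ for $N-1\le n\le M$. Let $\pi_n\in\mathbb R$ satisfy $\langle k_n,x_{n+1}-p\rangle+\pi_n\ge0$ for $N\le n<M$. Then, for $0<\tau\le1/(2K_1)$,*
$$\Gamma_M+\frac{\tau}{R^2}\sum_{n=N}^M\|v_n\|^4\le\Gamma_N+2K_1\tau R^2+\sum_{n=N}^{M-1}\Big(\frac{2R^2}{\tau}\varepsilon_n^2+2c_{n+1}\pi_n+\frac{\pi_n^2}{R^2}\Big).\tag{2.1}$$

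*Proof.* After translation and scaling we may take $p=0$ and $R=1$, so that $\|v_n\|\le2$. Put $\tilde b_n=b_n-\varepsilon_n$. Since $\tilde b_n^2\le g_n(1-g_{n+1})$, the quantities
$$F_n=g_n\|v_n\|^2-2\tilde b_n\langle v_n,v_{n+1}\rangle+(1-g_{n+1})\|v_{n+1}\|^2,$$
$$\Delta_n=F_n+2c_{n+1}\big(\langle k_n,x_{n+1}\rangle+\pi_n\big)$$
are nonnegative. From $c_{n+1}v_{n+1}=b_nv_n-c_{n+1}k_n$ we get
$$\begin{aligned}\Gamma_{n+1}&=\|x_n\|^2+2c_{n+1}\langle x_{n+1},v_{n+1}\rangle-(1-g_{n+1})\|v_{n+1}\|^2\\
&=\|x_n\|^2+2b_n\langle x_n+v_{n+1},v_n\rangle-2c_{n+1}\langle k_n,x_{n+1}\rangle-(1-g_{n+1})\|v_{n+1}\|^2.\end{aligned}$$
Hence
$$\Gamma_{n+1}-\Gamma_n=-\Delta_n+2\varepsilon_n\langle v_n,v_{n+1}\rangle+2c_{n+1}\pi_n.\tag{2.2}$$

The form $F_n$ may be degenerate, so the main task is to bound the increments $v_n$ in terms of $\delta_n:=\sqrt{\Delta_n}+\varepsilon_n+|\pi_n|$. Let
$$P_n=g_nv_n-b_nv_{n+1},\qquad Q_n=(1-g_{n+1})v_{n+1}-b_nv_n,\qquad\gamma_n=b_n+g_n.$$
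Expanding the squares gives
$$\|g_nv_n-\tilde b_nv_{n+1}\|^2\le g_nF_n,\qquad\|(1-g_{n+1})v_{n+1}-\tilde b_nv_n\|^2\le(1-g_{n+1})F_n.$$
Thus $\|P_n\|,\|Q_n\|\le2\delta_n$. These norms are also bounded by $K$, so they are at most $K\sqrt{\delta_n}$ as well. Moreover,
$$|\langle k_n,x_{n+1}\rangle|\le\min\{4,\Delta_n+|\pi_n|\}\le2\delta_n.$$
The identity
$$-c_{n+1}k_n=\gamma_{n+1}v_{n+1}+Q_n\tag{2.3}$$
therefore yields $\gamma_{n+1}|\langle v_{n+1},x_{n+1}\rangle|\le K\delta_n$. Since $g_n\le\gamma_n$, for $N<n<M$ we also have
$$b_n|\langle v_{n+1},x_n\rangle|\le g_n|\langle v_n,x_n\rangle|+\|P_n\|\le K(\delta_{n-1}+\delta_n).$$
As $\|v_{n+1}\|^2=\langle v_{n+1},x_{n+1}\rangle-\langle v_{n+1},x_n\rangle$, the last two estimates give $b_n\gamma_{n+1}\|v_{n+1}\|^2\le K(\delta_{n-1}+\delta_n)$. Together with (2.3), this shows that
$$b_n\gamma_{n+1}\|v_{n+1}\|+b_n\|k_n\|\le K\sqrt{\delta_{n-1}+\delta_n},\qquad N<n<M.\tag{2.4}$$

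Put $D_n=\delta_{n-2}+\delta_{n-1}+\delta_n$. We claim that
$$\|v_n\|\le\bar\theta\|v_{n-1}\|+K\sqrt{D_n},\qquad N+2\le n<M.\tag{2.5}$$

**Case I:** $b_{n-1}\ge\bar\theta(1-\bar\theta^2)$. Then (2.4) gives $\|k_{n-1}\|\le K\sqrt{D_n}$, and (2.5) follows from $v_n=\theta_{n-1}v_{n-1}-k_{n-1}$.

**Case II:** $b_{n-1}<\bar\theta(1-\bar\theta^2)$. We have
$$v_n=b_{n-1}v_{n-1}+b_nv_{n+1}+P_n+Q_{n-1},\qquad b_nv_{n+1}=\theta_n^2v_n-\theta_nk_n+\theta_nb_{n+1}v_{n+1}.$$
Since $\theta_n\le b_n$ and $b_{n+1}\le\gamma_{n+1}$, estimate (2.4) gives $(1-\theta_n^2)\|v_n\|\le b_{n-1}\|v_{n-1}\|+K\sqrt{D_n}$. This proves (2.5).

By convexity, (2.5) implies $\|v_n\|^4\le\bar\theta\|v_{n-1}\|^4+KD_n^2$. We sum this inequality, and bound the terms with $n=N,N+1,M$ by $16$ each. The result is
$$V:=\sum_{n=N}^M\|v_n\|^4\le K_1\Big(1+\sum_{n=N}^{M-1}(\Delta_n+\varepsilon_n^2+\pi_n^2)\Big).\tag{2.6}$$
On the other hand, (2.2) and Young's inequality give
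$$\Gamma_M-\Gamma_N\le\tau V+\sum_{n=N}^{M-1}\big(-\Delta_n+\tau^{-1}\varepsilon_n^2+2c_{n+1}\pi_n\big).$$
Adding $2\tau$ times (2.6) and using $2K_1\tau\le1$, we obtain (2.1). ∎

## 3 Convergence analysis

We first prove that admissibility is sufficient for each algorithm, and then that it is necessary. In Sections 3.1 and 3.2, $\{g_n\}$ is a sequence for which (1.4) holds. It appears only in the proofs.

### 3.1 The inertial projection algorithm

**Condition 1** $C\subset H$ is nonempty, closed and convex.

**Condition 2** $A:H\to H$ is quasimonotone and Lipschitz continuous on bounded sets.

**Condition 3** If $z_n\rightharpoonup v$ and $\liminf\|Az_n\|=0$, then $Av=0$.

**Condition 4** $S_D\ne\emptyset$, and $Ax\ne0$ for every $x\in C\setminus S_D$.

**Algorithm 1** ([6])

Choose $\mu\in(0,1)$, $\lambda_1>0$ and $x_0,x_1\in H$. Choose $a_n\ge0$ with $\sum a_n<\infty$, and $q_n\ge1$ with $q_n\to1$. For $n\ge1$:

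1. Compute $w_n$, $y_n$, $T_n$ and $x_{n+1}$ by (1.2).
2. Set
$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu q_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+a_n\Big\},&Aw_n\ne Ay_n,\\ \lambda_n+a_n,&\text{otherwise.}\end{cases}\tag{3.1}$$

We omit the stopping test of [6], since the iteration is defined without it. Put $\Lambda=\lambda_1+\sum a_n$ and $d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n)$. The next lemma adapts arguments of [6, 7] to Condition 2.

**Lemma 3.1.** *Assume Conditions 1–4. Let $\{w_n\}\subset H$ be any sequence, define $y_n,T_n,\lambda_n$ by (1.2) and (3.1), and put $u_n=P_{T_n}w_n$.*

*(i) $S_D\subset T_n$, and $\langle w_n-u_n,u_n-p\rangle\ge0$ for all $p\in S_D$.*

*(ii) If $\{w_n\}$ is bounded, then $\|w_n-y_n\|=O(\|w_n-u_n\|)$ as $n\to\infty$.*

*(iii) If $\{w_n\}$ is bounded, $w_{n_j}\rightharpoonup v$ and $w_{n_j}-u_{n_j}\to0$, then $v\in S_D$.*

*Proof.* (i) For $p\in S_D$, Lemma 2.2 gives
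$$\langle d_n,p-y_n\rangle=\langle w_n-\lambda_nAw_n-y_n,p-y_n\rangle+\lambda_n\langle Ay_n,p-y_n\rangle\le0.$$
So $p\in T_n$, and the inequality in (i) follows from Lemma 2.2 again.

(ii) Since $\lambda_n\le\Lambda$, the sequence $\{y_n\}$ is bounded. Let $L>0$ be a Lipschitz constant of $A$ on a ball containing all $w_n$ and $y_n$. Then $\lambda_n\ge\min\{\lambda_1,\mu/L\}$. Also $\lambda_n+\sum_{j\ge n}a_j$ is nonincreasing, so $\lambda_n$ has a positive limit.

Fix $\mu'\in(\mu,1)$. By (3.1), $\lambda_n\|Aw_n-Ay_n\|\le\mu'\|w_n-y_n\|$ for large $n$. For these $n$, since $u_n\in T_n$,
$$(1-\mu')\|w_n-y_n\|^2\le\langle d_n,w_n-y_n\rangle\le\langle d_n,w_n-u_n\rangle\le(1+\mu')\|w_n-y_n\|\|w_n-u_n\|.$$

(iii) By (ii), $w_{n_j}-y_{n_j}\to0$, so $v\in C$. Suppose that $v\notin S_D$, and choose $y\in C$ with $\langle Ay,v-y\rangle>0$. By continuity of $A$ and boundedness of $\{w_n\}$, there is $r>0$ such that $\langle Ay',w_{n_j}-y'\rangle>0$ for all large $j$ and all $y'$ with $\|y'-y\|\le r$. Quasimonotonicity gives $\langle Aw_{n_j},w_{n_j}-y'\rangle\ge0$ for all these $y'$. Hence
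$$r\|Aw_{n_j}\|\le\langle Aw_{n_j},w_{n_j}-y\rangle\le\langle Aw_{n_j},w_{n_j}-y_{n_j}\rangle+\lambda_{n_j}^{-1}\langle w_{n_j}-y_{n_j},y_{n_j}-y\rangle\to0,$$
where the second inequality uses Lemma 2.2. Condition 3 gives $Av=0$, contrary to Condition 4. ∎

**Lemma 3.2.** *Assume Conditions 1–4, let $\{\theta_n\}$ be admissible, and let $\{x_n\}$ be generated by Algorithm 1. Then $\sum\|v_n\|^4<\infty$, and $\lim\|x_n-p\|$ exists and is finite for every $p\in S_D$.*

*Proof.* Here $k_n=w_n-x_{n+1}$. By Lemma 3.1(i), Lemma 2.5 applies with $\pi_n=0$.

Take $\tau=1/(8K_1)$ and choose $N$ with $\sum_{n\ge N}\varepsilon_n^2\le\tau/8$. If $\{x_n\}$ is unbounded, there are indices $M>N$ for which $R:=\|x_M-p\|=\max_{n\le M}\|x_n-p\|$ is arbitrarily large. For such $M$, Lemma 2.4(ii) and (2.1) give
$$R^2\le\Gamma_M\le\Gamma_N+R^2/2,$$
a contradiction. Thus $\{x_n\}$ and $\{\Gamma_n\}$ are bounded.

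Now fix $R>\sup\|x_n-p\|$. By (2.1), $\sum\|v_n\|^4<\infty$. Letting $M\to\infty$, then $N\to\infty$, and then $\tau\to0$ in (2.1), we get $\limsup\Gamma_n\le\liminf\Gamma_n$. Since $v_n\to0$, Lemma 2.4(i) completes the proof. ∎

**Theorem 3.3.** *Assume Conditions 1–4, and let $\{\theta_n\}$ satisfy (1.3) and be admissible. Then the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $S_D\subset S$, and $\sum\|w_n-y_n\|^4<\infty$.*

*Proof.* We have $\|w_n-x_n\|\le\|v_n\|$ and $\|w_n-x_{n+1}\|\le\|v_n\|+\|v_{n+1}\|$. By Lemmas 3.2 and 3.1, the series converges and every weak cluster point of $\{x_n\}$ lies in $S_D$. Lemma 2.3 gives weak convergence. ∎

### 3.2 The viscosity-type inertial projection algorithm

**Condition 5** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The vectors $e_n\in H$ satisfy $\|e_n\|/\alpha_n\to0$.

**Condition 6** $f:H\to H$ is a contraction with constant $\beta\in[0,1)$.

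**Algorithm 2**

Choose the initial data as in Algorithm 1. For $n\ge1$:

1. Put $w_n=x_n+\theta_n(x_n-x_{n-1})+e_n$.
2. Compute $y_n$, $T_n$ and $\lambda_{n+1}$ by (1.2) and (3.1), and put $u_n=P_{T_n}w_n$.
3. Put $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)u_n$.

The vectors $e_n$ may depend on the iterates. Algorithm 2 of [6] is the case in which $\theta_n=0$ and $e_n$ is the safeguarded inertial term. The choice $e_n=0$ gives that algorithm with the safeguard removed.

In this subsection, $p$ is the unique fixed point of the contraction $P_{S_D}\circ f$. We put $R_0=1+\|f(p)-p\|$ and $\ell_n=\|v_n\|+\|v_{n+1}\|$. Note that
$$\sum_{n=N}^{M-1}\ell_n^4\le16\sum_{n=N}^M\|v_n\|^4.\tag{3.2}$$

**Lemma 3.4.** *Assume Conditions 1–6, let $\{\theta_n\}$ be admissible, and let $\{x_n\}$ be generated by Algorithm 2. For each $\tau\in(0,1/(2K_1)]$ there is $N_\tau$ such that*
$$\begin{aligned}\Gamma_M+\frac{\tau}{2R^2}\sum_{n=N}^M\|v_n\|^4\le{}&\Gamma_N+4K_1\tau R^2\\&+2\sum_{N<n<M}c_{n+1}\alpha_n\big[\tau R^2-(1-\beta)\Gamma_n+\langle f(p)-p,x_n-p\rangle\big]\end{aligned}\tag{3.3}$$
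*whenever $M>N\ge N_\tau$ and $R\ge\max\{R_0,\max_{n\le M}\|x_n-p\|\}$. Moreover, $\{x_n\}$ is bounded.*

*Proof.* Translate so that $p=0$. Consider $n<M$ so large that $\alpha_n\le1/2$ and $\|e_n\|\le\alpha_n$. The vector
$$m_n:=x_{n+1}-u_n=\frac{\alpha_n}{1-\alpha_n}\big(f(x_n)-x_{n+1}\big)$$
satisfies $\|m_n\|\le6\alpha_nR$, and $w_n-u_n=k_n+e_n+m_n$. By Lemma 3.1(i), Lemma 2.5 applies with
$$\pi_n=\langle e_n+m_n,x_{n+1}-m_n\rangle-\langle k_n,m_n\rangle.$$
Put $\chi_n=\alpha_n+\|e_n\|/\alpha_n$, so that $\chi_n\to0$. Since $\|k_n\|\le\ell_n\le4R$, we have
$$|\pi_n|\le K\alpha_nR^2,\qquad\pi_n\le\alpha_n\big[\langle f(x_n)-x_n,x_n\rangle+KR\ell_n+KR^2\chi_n\big].$$
Also $\langle f(x_n)-x_n,x_n\rangle\le-(1-\beta)\|x_n\|^2+\langle f(0),x_n\rangle$. By Lemma 2.4(i), there is $K_2$, depending only on $\bar\theta$, such that
$$2c_{n+1}\pi_n+\frac{\pi_n^2}{R^2}\le2c_{n+1}\alpha_n\big[-(1-\beta)\Gamma_n+\langle f(0),x_n\rangle+K_2R\ell_n+K_2R^2\chi_n\big].\tag{3.4}$$
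We insert (3.4) into (2.1) for $N<n<M$, and use
$$K_2R\ell_n\le\frac\tau2R^2+\frac{8K_2^4}{\tau^3R^2}\ell_n^4.$$
Once $N$ exceeds a threshold independent of $R$ and $M$, the following hold:

- $K_2\chi_n\le\tau/2$ for $n\ge N$.
- By (3.2) and $\alpha_n\to0$, the terms containing $\ell_n^4$ total at most $\frac{\tau}{2R^2}\sum_{n=N}^M\|v_n\|^4$.
- Both $\frac{2R^2}{\tau}\sum_{n\ge N}\varepsilon_n^2$ and $2c_{N+1}\pi_N+\pi_N^2/R^2$ are at most $\tau R^2$.

This proves (3.3).

Suppose that $\{x_n\}$ is unbounded, and take $\tau=\min\{1/(16K_1),(1-\beta)/4\}$. Choose $M>N_\tau$ such that $R:=\|x_M\|=\max_{n\le M}\|x_n\|$ satisfies $R\ge4R_0/(1-\beta)$ and $\Gamma_{N_\tau}\le R^2/2$. Let $N$ be the last index in $[N_\tau,M)$ with $\Gamma_N\le R^2/2$. Every bracket in (3.3) is then nonpositive. Hence $R^2\le\Gamma_M\le3R^2/4$, a contradiction. ∎

**Theorem 3.5.** *Assume Conditions 1–6, and let $\{\theta_n\}$ satisfy (1.3) and be admissible. Then the sequence generated by Algorithm 2 converges strongly to the point $p=P_{S_D}f(p)$.*

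*Proof.* Again take $p=0$. Fix $R\ge\max\{R_0,\sup\|x_n\|\}$ and $\tau\in(0,1/(2K_1)]$.

There is $\eta>0$ such that, for all large $n$, $\ell_n\le\eta$ implies $\langle f(0),x_n\rangle\le\tau R^2$. Otherwise some subsequence would satisfy $\ell_{n_j}\to0$, $x_{n_j}\rightharpoonup v$ and $\langle f(0),v\rangle\ge\tau R^2$. Along it, $w_n-x_n\to0$ and $w_n-u_n=k_n+e_n+m_n\to0$. Lemma 3.1(iii) would give $v\in S_D$, and Lemma 2.2 would give $\langle f(0),v\rangle\le0$, which is impossible.

It follows that $\langle f(0),x_n\rangle\le\tau R^2+R^2\ell_n^4/\eta^4$ for large $n$. By (3.2) and $\alpha_n\to0$, the last term can be absorbed into the left side of (3.3). So for large $N$ and all $M>N$,
$$\Gamma_M\le\Gamma_N+4K_1\tau R^2+2\sum_{N<n<M}c_{n+1}\alpha_n\big[2\tau R^2-(1-\beta)\Gamma_n\big].\tag{3.5}$$
Put $\Gamma^*=3\tau R^2/(1-\beta)$. The bracket is at most $-\tau R^2$ whenever $\Gamma_n>\Gamma^*$. Since $\{\Gamma_n\}$ is bounded and $\sum\alpha_n=\infty$, we have $\Gamma_n\le\Gamma^*$ infinitely often.

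For large $M$, apply (3.5) with the last $N<M$ such that $\Gamma_N\le\Gamma^*$. This gives $\Gamma_M\le\Gamma^*+4K_1\tau R^2$. Letting $\tau\to0$, we obtain $\limsup\Gamma_n\le0$.

By Lemma 2.4(iii), $c_nx_n-b_nx_{n-1}=x_n+b_nv_n\to0$. Hence $\|x_n\|\le\bar\theta\|x_{n-1}\|+o(1)$, and $x_n\to0$. ∎

### 3.3 Necessity of the criterion

For a nonnegative sequence $s=\{s_n\}_{n\ge1}$, define
$$\omega_1=0,\qquad\omega_{n+1}=\theta_n\omega_n+s_n,\qquad G_M(s)=\sum_{n=1}^{M-1}\big(2b_n\omega_n\omega_{n+1}-\omega_{n+1}^2\big).$$
Note that $G_M(ts)=t^2G_M(s)$. In the examples below the iterates rotate about a solution. The number $\omega_n$ approximates their angular speed, and $G_M$ measures their outward drift.

**Lemma 3.6.** *If $\{\theta_n\}$ is not admissible, there are numbers $s_n>0$ and a strictly increasing sequence $1\le E_n\to\infty$ such that*
$$\sum s_n^4<\infty,\quad s_n=O(E_n^{-1/2}),\quad\log\frac{E_{n+1}}{E_n}=O(s_n^2),\quad G_M(s)=\log E_M+O(1).$$
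*If $\inf\theta_n>0$, then also $\omega_{n+1}=O(s_n)$ and $s_{n+1}=O(s_n)$.*

*Proof.* Let $\Psi$ be the inverse of $t\mapsto t+t^3$, and choose $W\ge1$ with $\bar\theta W+\Psi(2\bar bW+1)\le W$. On sequences with $\psi_1=0$ and $0\le\psi_n\le W$, consider the map that replaces each $\psi_{n+1}$ by
$$\theta_n\psi_n+\Psi\big(b_{n+1}(\theta_n\psi_n+\psi_{n+2})+2^{-n}\big).$$
This is an order-preserving, coordinatewise continuous self-map, so its iterates from zero increase to a fixed point $\psi$. With $\kappa_n=\psi_{n+1}-\theta_n\psi_n$, we have $0<\kappa_n\le\psi_{n+1}\le W$ and
$$\kappa_n+\kappa_n^3=b_{n+1}(\theta_n\psi_n+\psi_{n+2})+2^{-n}.\tag{3.6}$$
Equivalently,
$$\psi_{n+1}+\kappa_n^3=b_n\psi_n+b_{n+1}\psi_{n+2}+2^{-n}.\tag{3.7}$$

Put $g_1=0$ and $g_{n+1}=b_{n+1}\psi_{n+2}/\big((1+\kappa_n^2)\psi_{n+1}\big)$. By (3.7), $1-g_{n+1}\ge b_n\psi_n/\big((1+\kappa_n^2)\psi_{n+1}\big)$. Thus $g_n\in[0,1]$, and for $n\ge2$,
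$$g_n(1-g_{n+1})\ge\frac{b_n^2}{(1+\kappa_{n-1}^2)(1+\kappa_n^2)},\qquad\text{so that}\qquad\varepsilon_n\le\frac{\bar b}2(\kappa_{n-1}^2+\kappa_n^2).$$
Since (1.4) fails, $\sum\kappa_n^4=\infty$.

Define $E_1=W^4$, $E_{n+1}=E_n+\psi_{n+1}\kappa_n^3$ and $t_n=E_n^{-1/2}$. The increment $E_{n+1}-E_n$ lies in $[\kappa_n^4,W^4]$, so $E_n\to\infty$ and $E_{n+1}\le2E_n$. Set
$$s_n=t_{n+1}\psi_{n+1}-\theta_nt_n\psi_n=t_n\kappa_n-(t_n-t_{n+1})\psi_{n+1},$$
so that $\omega_n=t_n\psi_n$. From $0\le t_n-t_{n+1}\le t_n\psi_{n+1}\kappa_n^3/(2E_n)$ we get $t_n\kappa_n/2\le s_n\le t_n\kappa_n$. The first three assertions now follow from
$$s_n^4\le\frac{E_{n+1}-E_n}{E_n^2}\le\frac2{E_n}-\frac2{E_{n+1}},\qquad s_n\le Wt_n,\qquad\frac{E_{n+1}-E_n}{E_n}\le4W^2s_n^2.$$

Next, multiply (3.7) by $t_{n+1}^2\psi_{n+1}$ and sum over $n<M$:
$$\sum_{n<M}\omega_{n+1}^2+\sum_{n<M}\frac{E_{n+1}-E_n}{E_{n+1}}=\sum_{n<M}b_n\psi_n\psi_{n+1}(t_n^2+t_{n+1}^2)+O(1).$$
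Since $\sum(t_n-t_{n+1})^2<\infty$, the right side equals $2\sum_{n<M}b_n\omega_n\omega_{n+1}+O(1)$. Moreover,
$$0\le\log\frac{E_{n+1}}{E_n}-\frac{E_{n+1}-E_n}{E_{n+1}}\le W^4\Big(\frac1{E_n}-\frac1{E_{n+1}}\Big).$$
Hence $G_M(s)=\log E_M+O(1)$.

Finally, if $\inf\theta_n>0$, then (3.6) gives $\theta_n\psi_n+\psi_{n+2}=O(\kappa_n)$. Therefore $\omega_{n+1}\le t_n(\theta_n\psi_n+\kappa_n)=O(s_n)$ and $s_{n+1}\le t_n\psi_{n+2}=O(s_n)$. ∎

**Lemma 3.7.** *For each $K_0\ge1$ there is $\eta_0>0$ with the following property. Let $0\le s_n\le\eta_0$, and let $\zeta_n\in\mathbb C$ satisfy $|\operatorname{Re}\zeta_n|\le K_0s_n^2$ and $|\operatorname{Im}\zeta_n-s_n|\le K_0s_n^3$. Define*
$$z_0=z_1=1,\qquad z_{n+1}=\frac{z_n+\theta_n(z_n-z_{n-1})}{1+\zeta_n}.$$
*Then $z_n\ne0$ for all $n$, and*
$$\log|z_M|^2=G_M(s)-2\sum_{n<M}c_{n+1}\operatorname{Re}\zeta_n+O\Big(1+\sum_{n<M}s_n^4\Big).$$
*The number $\eta_0$ and the implied constant depend only on $K_0$ and $\bar\theta$.*

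*Proof.* Put $r=\bar\theta^{1/4}$, $\Omega_1=0$ and $\Omega_{n+1}=r\Omega_n+s_n$. Then $\omega_n\le\Omega_n\le\eta_0/(1-r)$ and $\Omega_n\le2\Omega_{n+1}$. Also $\bar\theta\,\Omega_n^j\le r\Omega_{n+1}^j$ for $j=1,2,3$, and by convexity $\sum_{n<M}\Omega_{n+1}^4\le(1-r)^{-4}\sum_{n<M}s_n^4$.

The numbers $\nu_n=1-z_{n-1}/z_n$ satisfy $\nu_1=0$ and
$$\nu_{n+1}=\frac{\theta_n\nu_n-\zeta_n}{1+\theta_n\nu_n}.\tag{3.8}$$
Take $\eta_0$ so small that $|\zeta_n|\le2s_n$ and $4\Omega_n\le1-r$. If $|\nu_n|\le4\Omega_n$, then $z_{n+1}\ne0$ and
$$|\nu_{n+1}|\le\frac{4\bar\theta\Omega_n+2s_n}{r}\le4\Omega_{n+1}.$$
So this bound holds for all $n$.

Write (3.8) as $\nu_{n+1}=\theta_n\nu_n-\zeta_n-\theta_n\nu_n\nu_{n+1}$. Taking real parts gives $|\operatorname{Re}\nu_{n+1}|\le\bar\theta|\operatorname{Re}\nu_n|+O(\Omega_{n+1}^2)$, so $\operatorname{Re}\nu_n=O(\Omega_n^2)$ by induction. It follows that $\operatorname{Im}(\nu_n\nu_{n+1})=O(\Omega_{n+1}^3)$, and hence
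$$\operatorname{Im}\nu_{n+1}+\omega_{n+1}=\theta_n(\operatorname{Im}\nu_n+\omega_n)+O(\Omega_{n+1}^3).$$
A second induction gives $\operatorname{Im}\nu_n=-\omega_n+O(\Omega_n^3)$.

Let $\hat z_n=z_n+b_n(z_n-z_{n-1})=z_n(1+b_n\nu_n)$. The recursion gives $\hat z_n=\hat z_{n+1}+c_{n+1}\zeta_nz_{n+1}$. After decreasing $\eta_0$, we therefore have
$$\begin{aligned}\log\frac{|\hat z_{n+1}|^2}{|\hat z_n|^2}&=-\log\frac{|1+b_{n+1}\nu_{n+1}+c_{n+1}\zeta_n|^2}{|1+b_{n+1}\nu_{n+1}|^2}\\&=c_{n+1}s_n(2b_{n+1}\omega_{n+1}-c_{n+1}s_n)-2c_{n+1}\operatorname{Re}\zeta_n+O(\Omega_{n+1}^4).\end{aligned}$$
Since $c_{n+1}s_n=c_{n+1}\omega_{n+1}-b_n\omega_n$, the first term in the last line equals
$$b_{n+1}^2\omega_{n+1}^2-b_n^2\omega_n^2+2b_n\omega_n\omega_{n+1}-\omega_{n+1}^2.$$
Summing over $n<M$ and using $\log|\hat z_M/z_M|=O(1)$ completes the proof. ∎

**Theorem 3.8.** *Let $\{\theta_n\}$ satisfy (1.3) and be inadmissible, and let $\mu,\lambda_1,\{a_n\},\{q_n\}$ be any parameters allowed in Algorithm 1. Then there are a problem satisfying Conditions 1–4, with $A$ pseudomonotone and nowhere zero, and starting points $x_0=x_1$, for which Algorithm 1 gives $\|x_n\|\to\infty$. Moreover:*

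*(i) one can take $H=\mathbb R^3$;*

*(ii) if $\inf\theta_n>0$, one can instead take $H$ separable and infinite-dimensional, with $A$ Lipschitz continuous on all of $H$.*

*The same statements hold for Algorithm 2 with $f=0$, $e_n=0$ and suitable weights $\alpha_n$ satisfying Condition 5.*

*Proof.* For (i), let $X=\mathbb C$ and $Bz=iz$, and read $\xi=1$ below. For (ii), let $X=L^2([1,2];\mathbb C)$ and $(Bz)(\xi)=i\xi z(\xi)$. We regard $X$ as a real Hilbert space, so that $B$ is skew-adjoint and $\|B\|\le2$. Put
$$H=X\times\mathbb R,\qquad C=X\times\{0\},\qquad A(z,t)=\phi(z)\,(Bz,1),$$
and identify $C$ with $X$. We shall construct $\phi:X\to(0,1]$ so that, on each bounded set, it is Lipschitz and bounded away from zero.

Then $A$ is a positive multiple of a monotone map, hence pseudomonotone. It has no zero, and $0\in S_D$. Condition 3 holds because $\|Ax\|$ is bounded away from zero on bounded sets. So Conditions 1–4 will hold.

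**Step 1: a divergent sequence.** Take $s_n$ and $E_n$ from Lemma 3.6, and let $\eta>0$ be small. In this proof, constants may depend on the given data and on $\{s_n\}$, but not on $\eta$, $\xi$ or the indices. The symbol $c_*$ denotes a positive constant of this kind. Choose any
$$h_n\in[\eta s_n,\ \eta s_n+(\eta s_n)^3].$$
For Algorithm 1 put $\alpha_n=0$. For Algorithm 2 put
$$\alpha_n=\frac{\eta^2}{4(1+\bar b)}\log\frac{E_{n+1}}{E_n}=O(\eta^2s_n^2),$$
which satisfies Condition 5. Starting from $x_0=x_1=1$, define $w_n=x_n+\theta_n(x_n-x_{n-1})$ and
$$y_n=w_n-h_nBw_n,\qquad x_{n+1}=(1-\alpha_n)\Big(w_n-\frac{h_n}{1+\rho_nh_n^2}By_n\Big).\tag{3.9}$$
Here $\rho_n=\|B^2w_n\|^2/\|Bw_n\|^2\in[1,4]$, with $\rho_n=1$ if $w_n=0$. Pointwise, $x_{n+1}(\xi)=w_n(\xi)/(1+\zeta_n(\xi))$, where
$$1+\zeta_n(\xi)=\frac1{1-\alpha_n}\left(1+\frac{i\xi h_n}{1+(\rho_n-\xi^2)h_n^2/(1-i\xi h_n)}\right).\tag{3.10}$$
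For $\xi\in[1,2]$, this gives
$$\operatorname{Im}\zeta_n=\xi\eta s_n+O(\eta^3s_n^3),\qquad\operatorname{Re}\zeta_n=\alpha_n+O(\eta^4s_n^4).$$
Apply Lemma 3.7 to the sequence $\xi\eta s$. It shows that $x_n$, and hence $w_n$, never vanishes, and that
$$\log|x_n(\xi)|^2=\xi^2\eta^2\log E_n-2\sum_{j<n}c_{j+1}\alpha_j+O(1).\tag{3.11}$$
The subtracted term is at most $\frac12\eta^2\log E_n$, so $\|x_n\|\to\infty$. Since $\zeta_n=O(\eta)$ and $\|y_n\|\ge\|w_n\|$, the norms of $w_n$ and $y_n$ also tend to infinity.

**Step 2: realization by the algorithm.** Let $\hat\lambda_n=\lambda_1+\sum_{j<n}a_j$, and suppose that
$$\phi(w_n)=\phi(y_n)=h_n/\hat\lambda_n\quad\text{for all }n.\tag{3.12}$$
We show by induction that the algorithm produces (3.9), with $\lambda_n=\hat\lambda_n$. If $\lambda_n=\hat\lambda_n$, then $P_C(w_n-\lambda_nAw_n)=y_n$ and $d_n=h_nBy_n$. Therefore $T_n=\{(z,t):\langle By_n,z\rangle\le0\}$. Since
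$$\langle By_n,w_n\rangle=h_n\|Bw_n\|^2,\qquad\|By_n\|^2=(1+\rho_nh_n^2)\|Bw_n\|^2,$$
the next iterate is the one in (3.9). Furthermore, for small $\eta$,
$$\frac{\mu q_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\ge\frac{\mu\lambda_1}{2h_n}\ge\Lambda.$$
So (3.1) gives $\lambda_{n+1}=\hat\lambda_{n+1}$. As $w_n\ne y_n$ and $Aw_n\ne0$, the stopping test of [6] is never met either.

**Step 3: interpolation.** Write $p_{2n-1}=w_n$, $p_{2n}=y_n$ and $\phi_{2n-1}=\phi_{2n}=h_n/\hat\lambda_n$. For small $\eta$ we have $0<\phi_j\le1$. Suppose that there are radii $r_j$ with
$$0<r_j\le\|p_j\|/2,\qquad\|p_l-p_j\|\ge r_j\phi_l\quad(l\ne j).\tag{3.13}$$
Adapting McShane's extension formula [9], define
$$\phi(z)=\inf_j\ \min\Big\{1,\ \phi_j+\frac{\|z-p_j\|}{r_j}\Big\}.\tag{3.14}$$
By (3.13), $\phi(p_l)=\phi_l$, which is (3.12). The $j$th function in (3.14) equals $1$ unless $\frac12\|p_j\|\le\|z\|\le\frac32\|p_j\|$. Since $\|p_j\|\to\infty$, only finitely many of these functions matter on a bounded set. Thus $\phi$ has the required properties. It remains to arrange (3.13).

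**Step 4: proof of (i).** Here $y_n=(1-ih_n)w_n$ and
$$w_{n+1}=(1+\theta_{n+1})(1-\alpha_n)\frac{w_n}{1+ih_n}-\theta_{n+1}x_n.$$
Both are injective functions of $h_n$. The equation $y_n=w_{n+1}$ is quadratic in $h_n$, with leading coefficient $w_n\ne0$. By avoiding finitely many values at each step, we can choose $h_1,h_2,\dots$ so that all $p_j$ are distinct. Since $\|p_j\|\to\infty$, each $p_j$ has positive distance from the others. So (3.13) holds for sufficiently small $r_j$.

**Step 5: proof of (ii).** Take $h_n=\eta s_n$, and put $\tilde\omega_n=\eta\omega_n$, where $\omega_n$ is associated with $s$. With the numbers $\rho_n$ held fixed, the recursion extends $x_n,w_n,y_n$ holomorphically to the disc $|\xi|<3$. On this disc, $\zeta_n=i\xi h_n+O(h_n^2)$. We claim that
$$\nu_n:=1-x_{n-1}/x_n=-i\xi\tilde\omega_n+O(\eta\tilde\omega_n),\qquad|\xi|<3.\tag{3.15}$$

By Lemma 3.6, there is $q<1$ with $\theta_n\omega_n=\omega_{n+1}-s_n\le q\,\omega_{n+1}$. Suppose that $|\nu_n+i\xi\tilde\omega_n|\le\delta\tilde\omega_n$ with $\delta\le1$. Then $|\theta_n\nu_n|\le4\tilde\omega_{n+1}$, so $x_{n+1}$ has no zero in the disc. By (3.8), $\nu_{n+1}=\theta_n\nu_n-i\xi h_n+O(\tilde\omega_{n+1}^2)$. Hence
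$$|\nu_{n+1}+i\xi\tilde\omega_{n+1}|\le(q\delta+K\eta)\tilde\omega_{n+1}.$$
Induction with $\delta=K\eta/(1-q)$ proves (3.15).

In particular, $|w_n/x_n|$ and $|y_n/x_n|$ lie in $[1/2,2]$. If $3\eta^2\le1$, then (3.11) and $s_n=O(E_n^{-1/2})$ give
$$\min_{1\le\xi\le2}|p_l(\xi)|\ge c_*E_n^{-3\eta^2/2}\|p_l\|\ge c_*h_n\|p_l\|,\qquad l\in\{2n-1,2n\}.\tag{3.16}$$

Next, put $\vartheta_{2n-1}=h_n$ and $\vartheta_{2n}=\theta_{n+1}\tilde\omega_{n+1}$. We have
$$\frac{y_n}{w_n}=1-i\xi h_n,\qquad\frac{w_{n+1}}{y_n}=\frac{1+\theta_{n+1}\nu_{n+1}}{(1+\zeta_n)(1-i\xi h_n)}.$$
Together with (3.15) and $\inf\theta_n>0$, these identities yield
$$\log(p_{j+1}/p_j)=-i\vartheta_j\big(\xi+O(\eta)\big),\qquad|\xi|<3.$$

Fix $l\in\{2n-1,2n\}$ and $j\ne l$. Let $\Theta$ be the sum of $\vartheta_m$ over $\min\{j,l\}\le m<\max\{j,l\}$. We have $\vartheta_{2n}\ge c_*h_n$ and, for $n\ge2$, $\vartheta_{2n-2}\ge c_*h_{n-1}\ge c_*h_n$. Thus $\Theta\ge c_*h_n$.

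Moreover, $p_j/p_l=\exp(\pm i\Theta F)$, where $F$ is holomorphic on the disc and $F(\xi)=\xi+O(\eta)$. For small $\eta$, Cauchy's estimate shows that $\Phi=\operatorname{Re}F$ satisfies $\frac12\le\Phi\le\frac52$ and $\frac12\le\Phi'\le\frac32$ on $[1,2]$. On this interval,
$$|p_j(\xi)-p_l(\xi)|\ge|p_l(\xi)|\,|\sin(\Theta\Phi(\xi))|.$$

**Case I:** $\Theta\le1$. Then $\sin(\Theta\Phi)\ge\Theta/10$, so $\|p_j-p_l\|\ge c_*h_n\|p_l\|$.

**Case II:** $\Theta>1$. The function $\Theta\Phi$ maps $[1,2]$ onto an interval $I$ of length at least $\Theta/2$. Hence
$$\int_1^2\sin^2(\Theta\Phi)\,d\xi\ge\frac2{3\Theta}\int_I\sin^2u\,du\ge c_*.$$
By (3.16), we again have $\|p_j-p_l\|\ge c_*h_n\|p_l\|$.

So there is $c_0\in(0,1]$ such that $\|p_j-p_l\|\ge c_0\phi_l\|p_l\|$ for all $j\ne l$. The triangle inequality gives $c_0\phi_l\|p_j\|\le2\|p_j-p_l\|$. Therefore (3.13) holds with $r_j=c_0\|p_j\|/2$.

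Finally, let $\|z\|\le\|z'\|$. The $j$th function in (3.14) can take different values at $z$ and $z'$ only if $\|z\|\le\frac32\|p_j\|$. In that case $1/r_j\le K/(1+\|z\|)$, because $\inf_j\|p_j\|\ge c_*$. Hence $|\phi(z)-\phi(z')|\le K\|z-z'\|/(1+\|z\|)$, and
$$\|A(z,t)-A(z',t')\|\le|\phi(z)-\phi(z')|\,(1+2\|z\|)+2\|z-z'\|\le K\|z-z'\|.$$
Thus $A$ is globally Lipschitz. ∎

**Remark 3.9.** Under (1.3), Theorems 3.3, 3.5 and 3.8 show that the following are equivalent:

(a) $\{\theta_n\}$ is admissible.

(b) Algorithm 1 converges weakly from all starting points whenever Conditions 1–4 hold.

(c) Algorithm 2 converges strongly from all starting points whenever Conditions 1–6 hold.

If $\inf\theta_n>0$, the equivalence remains true when (b) and (c) are restricted to globally Lipschitz operators without zeros in $C$. We do not claim necessity for that smaller class when $\inf\theta_n=0$, nor for one fixed sequence of viscosity weights.

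## 4 Examples

Two inequalities make the criterion easy to apply. First, the choice $g_n=\min\{b_n,1\}$ gives $\sqrt{g_n(1-g_{n+1})}\ge\min\{b_n,1-b_{n+1}\}$. So $\{\theta_n\}$ is admissible whenever
$$\sum[b_n+b_{n+1}-1]_+^2<\infty.\tag{4.1}$$
Second, for every $\{g_n\}\subset[0,1]$, the arithmetic–geometric mean inequality gives
$$b_n-\tfrac12\le\varepsilon_n+\tfrac12(g_n-g_{n+1}).\tag{4.2}$$

**Example 4.1.** Put $\delta_n=\theta_n-1/3$. Then
$$b_n-\tfrac12=\theta_n\big(b_{n+1}-\tfrac12\big)+\tfrac32\delta_n,\qquad\text{so}\qquad\big[b_n-\tfrac12\big]_+\le\tfrac32\sum_{j\ge0}\bar\theta^{\,j}[\delta_{n+j}]_+.$$
By (4.1), every sequence satisfying (1.3) and
$$\sum[\theta_n-1/3]_+^2<\infty\tag{4.3}$$
is admissible. This includes all sequences in $[0,1/3]$.

For monotone sequences, (4.3) is also necessary. We may assume that $\delta_n>0$ for large $n$, so that eventually $b_n-\frac12\ge\frac32\delta_n$. Multiplying (4.2) by $\delta_n$ and summing by parts gives
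$$\tfrac32\sum_{n\le M}\delta_n^2\le\sum_{n\le M}\delta_n\varepsilon_n+O(1)\le\tfrac12\sum_{n\le M}(\delta_n^2+\varepsilon_n^2)+O(1).$$
So (1.4) implies (4.3).

For instance, let $\theta_n=\frac13+cn^{-r}$ with $0<c<\frac23$ and $r\ge0$. The conclusion of [6, Theorem 3.4] holds for all problems considered there if and only if $r>\frac12$. The constant value $\theta_n=0.8$, used in the experiments of [6], carries no convergence guarantee on that class.

**Example 4.2.** Let $\theta_n$ alternate between $\theta$ and $\theta'$, both in $[0,1)$. Then
$$b_n+b_{n+1}=\frac{\theta+\theta'+2\theta\theta'}{1-\theta\theta'}.$$
If this number is at most $1$, the sequence is admissible by (4.1). Averaging (4.2) over $n$ proves the converse. Hence the sequence is admissible exactly when
$$\theta+\theta'+3\theta\theta'\le1.$$
The case $\theta'=0$ is the alternated inertia of [10]. The value $0.8$ can be used at every second step precisely when the other value is at most $1/17$.

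## References

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* **9** (2001), 3–11.

[2] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, *Math. Program.* **184** (2020), 243–287.

[3] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* **148** (2011), 318–335.

[4] D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, *J. Optim. Theory Appl.* (2025), doi:10.1007/s10957-024-02600-5.

[5] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody* **12** (1976), 747–756.

[6] H. Li, X. Wang, Two modified inertial projection methods for solving quasimonotone variational inequalities, *Bull. Math. Soc. Sci. Math. Roumanie* **68 (116)** (2025), 387–415.

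[7] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.* **77** (2020), 491–508.

[8] J. J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.

[9] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934), 837–842.

[10] Z. Mu, Y. Peng, A note on the inertial proximal point method, *Stat. Optim. Inf. Comput.* **3** (2015), 241–248.

[11] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[12] Y. Shehu, O. S. Iyiola, Weak convergence for variational inequalities with inertial-type method, arXiv:2101.08057.

[13] Y. Shehu, X. H. Li, Q. L. Dong, An efficient projection-type method for monotone variational inequalities in Hilbert spaces, *Numer. Algorithms* **84** (2020), 365–388.

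[14] D. V. Thong, S. Reich, Y. Shehu, O. S. Iyiola, Novel projection methods for solving variational inequality problems and applications, *Numer. Algorithms* **93** (2023), 1105–1135.

[15] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* **38** (2000), 431–446.

[16] H. S. Wall, *Analytic Theory of Continued Fractions*, Van Nostrand, New York (1948).
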